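# A SHORT EXISTENCE PROOF FOR THE LINEAR COMPLEMENTARITY PROBLEM WITH A SUBGRADIENT

Claude

*Autonomous unpublished manuscript*

Parida, Sen and Kumar proved that a linear complementarity problem whose matrix is regular with respect to a positive vector remains solvable when a subgradient of a finite, positively homogeneous convex function is added. We prove their theorem by applying Brouwer's theorem once, to an explicit bounded map of $\mathbf R^n$. No variational inequality theorem, duality theorem, degree theory or passage to a limit is needed. The other existence results of their paper follow by the same method.

## 1. INTRODUCTION

Let $M\in\mathbf R^{n\times n}$ and $r\in\mathbf R^n$, and let $h\colon\mathbf R^n\to\mathbf R$ be convex and positively homogeneous. The problem studied by Parida, Sen and Kumar [**13**] asks for $x\in\mathbf R^n$ and $y\in\partial h(x)$ with

$$x\geqslant0,\qquad Mx+y+r\geqslant0,\qquad\langle x,Mx+y+r\rangle=0.\tag{1.1}$$

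The choice $h=0$ gives the ordinary linear complementarity problem.

Such a function $h$ is the support function of a nonempty compact convex set $C$, and its subgradients at $x$ are the maximisers of $\langle x,\cdot\rangle$ on $C$ [**14**, Corollaries 13.2.2 and 23.5.3]:

$$\partial h(x)=\{y\in C\colon\langle x,v-y\rangle\leqslant0\text{ for all }v\in C\}.\tag{1.2}$$

In particular, $\partial h(\lambda x)=\partial h(x)$ for $\lambda>0$.

The main theorem of [**13**], Theorem 1 below, solves (1.1) when $M$ is regular with respect to a vector $d>0$. Its original proof has three stages. An existence theorem for set-valued variational inequalities is applied on each of a growing family of simplices. Linear programming duality then supplies a multiplier for each simplex. Finally, the solutions are normalised and a convergent subsequence is extracted. Wider classes of multifunctions were later treated by Gowda and Pang [**8**], under a limiting homogeneity condition, and by Flores-Bazán and López [**6**], through the asymptotic analysis of approximate solutions.

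For $h=0$ the theorem is due to Karamardian [**9**, **10**], and two other short arguments are available. One uses topological degree, together with a limiting argument that bounds the zeros of a homotopy (see Gowda [**7**, Theorem 5.1]). The other is the closest to ours. It multiplies $r$ by a new variable $s$, solves a variational inequality or a symmetric game on a simplex in $\mathbf R^{n+1}$, and examines the optimality conditions according as $s>0$ or $s=0$. It can be found in Berman and Plemmons [**2**], Song and Qi [**15**, Corollary 3.2], and Adler and Verma [**1**, Section 6].

We borrow the variable $s$ from that argument and the artificial term $td$ from Lemke [**11**]. We also use the standard fixed point form of complementarity (see Eaves [**3**]) and Moreau's decomposition [**12**], which produces the subgradient. The step that appears to be new is to *prescribe* $s$ and $t$, as the positive and negative parts of $1-\|u\|^2$, where $u$ is the unknown. Then $st=0$ holds by definition, and the quadratic growth of $t$ makes the fixed point map bounded. There is therefore no simplex constraint to impose, no multiplier to recover and no limit to take.

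## 2. THE MAIN RESULTS

Throughout, $d$ is a vector with positive components, $e=(1,\dots,1)^T$, and $\|\cdot\|$ is the Euclidean norm. We write $a^+=\max\{a,0\}$, taken componentwise for vectors.

Besides (1.2), the proof of Theorem 1 uses two textbook facts. The first is Brouwer's theorem: a continuous map of a closed ball of $\mathbf R^n$ into itself has a fixed point. The second is that the point $Pz$ of $C$ nearest to $z$ depends continuously on $z$ and satisfies $\langle z-Pz,v-Pz\rangle\leqslant0$ for all $v\in C$ [**4**, Theorem 1.5.5]. By (1.2), this inequality says that $Pz\in\partial h(z-Pz)$.

**Lemma 1.** *Let $F\colon\mathbf R^n\times C\to\mathbf R^n$ be continuous, with $F(u,y)\geqslant u$ whenever $\|u\|$ exceeds some constant. Then some $u\in\mathbf R^n$ and $y\in\partial h(u)$ satisfy*

$$u\geqslant0,\qquad F(u,y)\geqslant0,\qquad\langle u,F(u,y)\rangle=0.\tag{2.1}$$

PROOF: For $z\in\mathbf R^n$ put $y=Pz$ and $u=z-y$, so that $y\in\partial h(u)$, and define

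$$T(z)=y+\bigl(u-F(u,y)\bigr)^+.$$

The first term lies in $C$, and the second vanishes for $(u,y)$ outside a compact set. So $T$ is continuous and bounded, and it has a fixed point in any closed ball containing its range. There $u=(u-F(u,y))^+$. This means that $\min\{u_i,F_i(u,y)\}=0$ for every $i$, which is (2.1). ∎

**Theorem 1** ([**13**, Theorem 1]). *Suppose that $M$ is regular with respect to $d$, that is, no pair $(u,t)$ satisfies*

$$\begin{gathered}0\neq u\geqslant0,\qquad t=-u^TMu\geqslant0,\\ (Mu+td)_i=0\ \text{ if }u_i>0,\qquad(Mu+td)_i\geqslant0\ \text{ if }u_i=0.\end{gathered}\tag{2.2}$$

*Then (1.1) is solvable.*

PROOF: Put

$$s=(1-\|u\|^2)^+,\qquad t=(\|u\|^2-1)^+,\qquad F(u,y)=Mu+s(y+r)+td.$$

For $\|u\|\geqslant1$ we have $F(u,y)-u=(\|u\|^2-1)d+(M-I)u$. Since $d>0$, the quadratic term makes this vector nonnegative for large $\|u\|$. Lemma 1 therefore gives $u$ and $y\in\partial h(u)$ satisfying (2.1).

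If $\|u\|\geqslant1$, then $s=0$, and (2.1) reads

$$u\geqslant0,\qquad Mu+td\geqslant0,\qquad u^TMu+t\,d^Tu=0.$$

Dividing $u$ and $t$ by $d^Tu>0$ gives a solution of (2.2), which is excluded.

Hence $\|u\|<1$, so that $t=0$ and $s>0$. For $x=u/s$ we have $y\in\partial h(x)$ and $Mx+y+r=F(u,y)/s$. Thus (2.1) gives (1.1). ∎

This completes the proof of the main theorem. We now recover the remaining existence results of [**13**]. Theorem 2 comes from another choice of $F$. The three corollaries and Theorem 3 are deduced along the lines of [**13**].

**Corollary 1.** *Problem (1.1) is solvable for all $r$ when $M$ is regular, strictly semimonotone, strictly copositive, positive definite or a P-matrix.*

PROOF: "Regular" means regular with respect to $e$. "Strictly semimonotone" means that every $0\neq u\geqslant0$ has an index with $u_i(Mu)_i>0$, and this rules out (2.2). Strictly copositive and positive definite matrices have this property because $u^TMu>0$. P-matrices have it by the characterisation of Fiedler and Pták [**5**], which gives such an index for every $u\neq0$. ∎

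**Theorem 2** ([**13**, Theorem 2]). *Let $\bar u\geqslant0$ and $\beta>d^T\bar u$. Suppose that*

$$\langle x-\bar u,Mx+y+r\rangle\geqslant0\tag{2.3}$$

*whenever $x\geqslant0$, $d^Tx=\beta$ and $y\in\partial h(x)$. Then (1.1) is solvable.*

PROOF: Note that $\beta>0$, and put

$$\mu=\max\Bigl\{1,\ \beta^{-1}\sum_id_i|u_i|\Bigr\},\qquad x=u/\mu,\qquad F(u,y)=Mx+y+r+(\mu^2-1)d.$$

Here $x$ and $y$ stay bounded while $\mu^2$ grows quadratically with $\|u\|$, so Lemma 1 applies. At the resulting point, $x\geqslant0$, $y\in\partial h(x)$, $F\geqslant0$ and $\langle x,F\rangle=0$. If $\mu>1$, then $d^Tx=\beta$ and

$$\langle x-\bar u,Mx+y+r\rangle=-\langle\bar u,F\rangle-(\mu^2-1)(\beta-d^T\bar u)<0,$$

contrary to (2.3). So $\mu=1$, and $(x,y)$ satisfies (1.1). ∎

**Corollary 2.** *Problem (1.1) is solvable when $M$ is positive semidefinite (not necessarily symmetric) and $M\bar u+\bar v+r>0$ for some $\bar u\geqslant0$ and $\bar v\in\partial h(\bar u)$.*

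PROOF: Take $d=M\bar u+\bar v+r$ and $\beta=d^T\bar u+1$. The left side of (2.3) is then

$$\langle x-\bar u,M(x-\bar u)\rangle+\langle x-\bar u,y-\bar v\rangle+1.$$

The first term is nonnegative by hypothesis, and the second by (1.2). ∎

**Corollary 3.** *Problem (1.1) is solvable when $M$ is copositive and $h(x)+r^Tx\geqslant0$ on the simplex $\{x\geqslant0\colon e^Tx=1\}$.*

PROOF: With $\bar u=0$, $d=e$ and $\beta=1$, the left side of (2.3) is $x^TMx+h(x)+r^Tx\geqslant0$. ∎

## 3. AN APPLICATION

Take $A\in\mathbf R^{m\times n}$, $b\in\mathbf R^m$, $c\in\mathbf R^n$ and a symmetric positive semidefinite $D\in\mathbf R^{n\times n}$. The nondifferentiable program treated in [**13**] is

$$\text{minimise }\ Q(x)=\tfrac12x^TDx+c^Tx+h(x)\quad\text{subject to}\quad Ax\geqslant b,\ \ x\geqslant0.\tag{3.1}$$

**Theorem 3** ([**13**, Theorem 3]). *The minimum in (3.1) is attained if $A\hat x>b$ and $D\hat x+c+\hat y>A^T\hat\lambda$ for some $\hat x\geqslant0$, $\hat\lambda\geqslant0$ and $\hat y\in\partial h(\hat x)$.*

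PROOF: Apply Corollary 2 in $\mathbf R^{n+m}$, with $M$, $r$ and $C$ replaced by

$$\begin{bmatrix}D&-A^T\\A&0\end{bmatrix},\qquad\begin{bmatrix}c\\-b\end{bmatrix},\qquad C\times\{0\}.$$

We obtain a feasible $x$, a vector $\lambda\geqslant0$ and $y\in\partial h(x)$ such that $g=Dx+c+y$ satisfies $g\geqslant A^T\lambda$ and $g^Tx=\lambda^Tb$. Since $g$ is a subgradient of $Q$ at $x$, every feasible $x'$ has

$$Q(x')-Q(x)\geqslant g^T(x'-x)\geqslant\lambda^T(Ax'-b)\geqslant0.\qquad∎$$

## 4. NUMERICAL EXAMPLES

The examples show the two kinds of fixed point that $T$ can have when $F$ is chosen as in Theorem 1. In both, $d=e$ and $h(x)=\|x\|$, so that $C$ is the unit ball.

**Example 1.** Take the data of [**13**, Example 1],

$$M=\begin{bmatrix}-1&1\\-2&1\end{bmatrix},\qquad r=\begin{bmatrix}-\sqrt3/2\\1-\sqrt3\end{bmatrix},$$

where $M$ is regular. Let $y=(1/2,\sqrt3/2)$, $s=(\sqrt5-1)/2$ and $u=sy$. Then $P(u+y)=y$, $1-\|u\|^2=s$ and $F(u,y)=0$. Thus $u+y$ is a fixed point with $\|u\|<1$, and it yields the solution $x=u/s=y$.

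**Example 2.** Take $n=1$, $M=-1$ and $r=-2$. Problem (1.1) has no solution, since $-x+y-2<0$ for $x\geqslant0$ and $|y|\leqslant1$. The map $T$ has the fixed point $u+y$ with $y=1$ and $u=(1+\sqrt5)/2>1$, where $t=u^2-1=u$. Dividing by $d^Tu$ gives the solution $(1,1)$ of (2.2), which shows that $M$ is not regular.

## REFERENCES

[1] I. Adler and S. Verma, 'A direct reduction of PPAD Lemke-verified linear complementarity problems to bimatrix games', arXiv:1302.0067 (2013).

[2] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences* (SIAM, Philadelphia, 1994).

[3] B.C. Eaves, 'On the basic theorem of complementarity', *Math. Programming* **1** (1971), 68–75.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. I (Springer, New York, 2003).

[5] M. Fiedler and V. Pták, 'On matrices with non-positive off-diagonal elements and positive principal minors', *Czechoslovak Math. J.* **12** (1962), 382–400.

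[6] F. Flores-Bazán and R. López, 'Asymptotic analysis, existence and sensitivity results for a class of multivalued complementarity problems', *ESAIM Control Optim. Calc. Var.* **12** (2006), 271–293.

[7] M.S. Gowda, 'Polynomial complementarity problems', arXiv:1609.05267 (2016).

[8] M.S. Gowda and J.-S. Pang, 'Some existence results for multivalued complementarity problems', *Math. Oper. Res.* **17** (1992), 657–669.

[9] S. Karamardian, 'The complementarity problem', *Math. Programming* **2** (1972), 107–129.

[10] S. Karamardian, 'An existence theorem for the complementarity problem', *J. Optim. Theory Appl.* **19** (1976), 227–232.

[11] C.E. Lemke, 'Bimatrix equilibrium points and mathematical programming', *Management Sci.* **11** (1965), 681–689.

[12] J.-J. Moreau, 'Proximité et dualité dans un espace hilbertien', *Bull. Soc. Math. France* **93** (1965), 273–299.

[13] J. Parida, A. Sen and A. Kumar, 'A linear complementarity problem involving a subgradient', *Bull. Austral. Math. Soc.* **37** (1988), 345–351.

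[14] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970).

[15] Y. Song and L. Qi, 'Properties of tensor complementarity problem and some classes of structured tensors', arXiv:1412.0113 (2014).
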